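\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\td}{td}

\begin{document}

\title{Maximality and consistency of $m$-band depths\\ by elementary arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short self-contained proof of the main theorem of Cascos and
  Molchanov on depths generated by $m$-bands: a centre of angular symmetry
  maximises the time-share depth, and the empirical band and time-share
  depths are uniformly strongly consistent. The first assertion is obtained
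  by intersecting a random polytope with a line, and the second from a finite
  open cover. We also correct the value of the maximum, which has to account
  for repeated time points.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{depth} ranks points by how central they are for a probability
distribution. One such ranking is given by the probability $p(x)$ that the
convex hull of $j$ independent observations covers $x\in\R^q$. For $j=q+1$
this is Liu's simplicial depth \cite{liu90}; larger values of $j$ are
considered in \cite{cas07,hlo23,men:nag25}. For functional data, the convex
hull is commonly replaced by a band, see \cite{lop:rom09,lop14}.

Cascos and Molchanov \cite{cas:mol17} introduced bands that test a function
at $m$ time points simultaneously, and derived from them the $m$-band depth
and the time-share depth. Their main result \cite[Th.~2]{cas:mol17} concerns
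maximality at the centre and uniform consistency on a finite time domain.

For maximality they refer to Wendel's formula \cite{wen62}, which evaluates
$p$ at the centre. The comparison with other points needs a further argument.
It is available from the continuous upper bound theorem of Wagner and Welzl
\cite{wag:wel01}, whose proof lifts the distribution to $\R^{q+1}$,
constructs its $h$-function, and establishes the symmetry of this function
and a sharp bound for it, see the account in \cite[Sec.~2]{hlo23}. For
consistency, \cite{cas:mol17} indicates how to adapt the arguments of
\cite{due92,lop14}, which depend on uniform convergence over intersections of
half-spaces. The theory of $U$-processes indexed by Vapnik--Chervonenkis
classes \cite{arc:gin93} offers another route.

In this paper we prove the theorem without upper bound theorems or empirical
process theory. Under symmetry, a segment drawn from the centre is at least
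as likely to leave the random hull as to enter it, and this gives maximality.
Wendel's formula follows from the fact that a line meets a convex set in an
interval. Consistency requires only that a random band is bounded and that
its boundary almost surely misses any given function. No result from the
papers cited is assumed.

These arguments have classical origins. Liu \cite{liu90} compared entrances
and exits for a random simplex. We do so for an arbitrary number of points,
counting facets as in \cite{ren:sul63}; facets pierced by a line also
underlie \cite{wag:wel01,wel01}. Our induction for Wendel's formula is a
probabilistic form of the Schl\"afli recursion used in \cite{wen62}; see
\cite{kab:tar26} for another proof and related recursions. The covering
argument is the bracketing method of Blum and DeHardt \cite{blum55,deh71},
and compactness arguments for other depths appear in \cite{liu90,lzc26}. We
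claim no priority for the auxiliary statements, which may also overlap with
the work on the $k$-hull depth \cite{men:nag25}, whose text was not available
to us.

Section~\ref{sec:hulls} contains the three arguments in Euclidean space.
Section~\ref{sec:depths} deduces the theorem and explains why the maximal
value printed in \cite{cas:mol17} needs a correction if $m\geq2$.

\section{Sets generated by random points}
\label{sec:hulls}

\subsubsection*{Symmetry and general position}

A distribution on $\R^q$ is called \emph{smooth} if it vanishes on all affine
hyperplanes. Absolutely continuous distributions are smooth. A random vector
$X$ with a smooth distribution is \emph{angularly symmetric} about the origin
if $X/\|X\|$ and $-X/\|X\|$ have the same law, equivalently, if
$\Prob\{X\in C\}=\Prob\{-X\in C\}$ for all Borel cones $C$. Symmetry about
$c$ refers to $X-c$. Both properties are preserved by surjective linear maps,
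since the preimages of hyperplanes and cones are hyperplanes and cones.

Let $X_1,X_2,\dots$ be i.i.d.\ with a smooth distribution $Q$ on $\R^q$, and
put
\[
  K=\conv(X_1,\dots,X_j),\qquad p(x)=\Prob\{x\in K\}.
\]
Take a fixed affinely independent list of points and extend it to length
$q+1$ by sample points with distinct indices. Each new point almost surely
avoids the affine hull of its predecessors, so the list stays affinely
independent. Let $j>q\geq1$. Starting from the empty list, from $(x)$, and
from $(0,x)$, we see that, for each fixed $x$, almost surely
\begin{itemize}
\item[(a)] no hyperplane contains $q+1$ sample points, so that $K$ is
  $q$-dimensional and its facets are simplices;
\item[(b)] no hyperplane spanned by $q$ sample points contains $x$, so that
  $x\notin\partial K$;
\item[(c)] if $x\neq0$, the line $\R x$ misses the convex hull of any $q-1$
  sample points.
\end{itemize}

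\subsubsection*{Covering the centre}

\begin{proposition}[Wendel's formula]
  \label{prop:wendel}
  If $Q$ is smooth and angularly symmetric about the origin, then, for all
  $j\geq1$,
  \[
    p(0)=\Prob\{S_{j-1}\geq q\}=1-2^{1-j}\sum_{i=0}^{q-1}\binom{j-1}{i},
  \]
  where $S_{j-1}$ is the number of heads in $j-1$ tosses of a fair coin.
\end{proposition}
\begin{proof}
  We use induction on $j$, allowing $q=0$, where $p(0)=1$. If $j=1$ and
  $q\geq1$, then $p(0)=0$. Let $j\geq2$, $q\geq1$ and
  $L=\conv(X_1,\dots,X_{j-1})$. Denote by $A_\pm$ the event that $L$ meets
  the ray $\{\pm sX_j:\,s\geq0\}$.

  Since $X_j\neq0$ almost surely, $p(0)=\Prob(A_-)$, and the angular symmetry
  of $X_j$ yields $\Prob(A_-)=\Prob(A_+)$. By convexity, $A_+\cap A_-$ is the
  event that $0\in L$. Furthermore, $A_+\cup A_-$ is the event that the
  orthogonal projection of $L$ onto $X_j^\perp$ contains the origin. Given
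  $X_j$, the projections of $X_1,\dots,X_{j-1}$ are i.i.d., smooth and
  angularly symmetric in dimension $q-1$. By the induction hypothesis,
  \begin{align*}
    2p(0)&=\Prob(A_+\cap A_-)+\Prob(A_+\cup A_-)\\
    &=\Prob\{S_{j-2}\geq q\}+\Prob\{S_{j-2}\geq q-1\}
    =2\Prob\{S_{j-1}\geq q\}.\qedhere
  \end{align*}
\end{proof}

\subsubsection*{Moving away from the centre}

\begin{proposition}
  \label{prop:max}
  If $Q$ is smooth and angularly symmetric about the origin, and $j>q\geq1$,
  then $p(x)\leq p(0)$ for all $x\in\R^q$.
\end{proposition}
\begin{proof}
  Travel along the segment from $0$ to $x\neq0$. By (a)--(c), almost surely
  its endpoints are not on $\partial K$, and it meets $\partial K$ only by
  crossing facets transversally in their relative interiors. Hence
  $\one_{0\in K}-\one_{x\in K}$ is the number of facets through which we
  leave $K$ minus the number of those through which we enter it.

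  Let $F=\conv(X_1,\dots,X_q)$. Of the two open half-spaces bounded by its
  affine hull, let $H$ be the one containing the origin. Then $F$ is an exit
  facet exactly when it meets $[0,x]$ and $X_{q+1},\dots,X_j$ all lie in $H$.
  It is an entrance facet exactly when it meets $[0,x]$ and these points all
  lie in the opposite half-space. Conditioning on $X_1,\dots,X_q$ and summing
  over the $\binom{j}{q}$ possible facets gives
  \begin{equation}
    \label{eq:crossing}
    p(0)-p(x)=\binom{j}{q}\,\E\Big[\one_{F\cap[0,x]\neq\emptyset}
    \big(Q(H)^{j-q}-(1-Q(H))^{j-q}\big)\Big].
  \end{equation}
  The set $H$ contains a half-space whose boundary passes through the origin,
  so that $Q(H)\geq1/2$ by symmetry. Thus the right-hand side is
  non-negative.
\end{proof}

\subsubsection*{Empirical covering probabilities}

Suppose that a compact set $B(x_1,\dots,x_j)\subset\R^q$ is assigned to any
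$x_1,\dots,x_j\in\R^q$, regardless of their order, and that the graph
$\{(x,x_1,\dots,x_j):\,x\in B(x_1,\dots,x_j)\}$ is closed. The convex hull is
an example, because the weights of convex combinations range over a compact
simplex. Write $B=B(X_1,\dots,X_j)$, and let $B_I$ be the set generated by
$X_i$, $i\in I$. For a property of sets, let $\Prob_n$ denote the fraction of
$j$-element subsets $I\subset\{1,\dots,n\}$ such that $B_I$ has this
property.

\begin{proposition}
  \label{prop:cover}
  If $\Prob\{x\in\partial B\}=0$ for all $x\in\R^q$, then
  \[
    \sup_{x\in\R^q}\big|\Prob_n\{x\in B\}-\Prob\{x\in B\}\big|\to0
    \quad\text{a.s. as } n\to\infty.
  \]
\end{proposition}
\begin{proof}
  For a single measurable property, $\Prob_n$ converges almost surely to
  $\Prob$. This case of Hoeffding's strong law \cite{hoe61} follows by
  expanding the fourth moment of the difference as an average over quadruples
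  $(I_1,\dots,I_4)$. A term vanishes if one of the four sets is disjoint from
  the other three. The remaining terms are bounded by one and involve at most
  $4j-2$ distinct indices. So the fourth moment is $O(n^{-2})$, which is
  summable.

  For a non-empty open set $U$, put
  \[
    l(U)=\Prob\{U\subset B\},\qquad u(U)=\Prob\{U\cap B\neq\emptyset\},
  \]
  and define $l_n(U)$ and $u_n(U)$ likewise using $\Prob_n$. These events are
  measurable, since $\{U\not\subset B\}$ and $\{U\cap B\neq\emptyset\}$ are
  described by projections of $\sigma$-compact sets.

  The difference $u(U)-l(U)$ is the probability that $U$ meets both $B$ and
  its complement. It tends to $\Prob\{x\in\partial B\}=0$ if $U$ is a ball
  shrinking to its centre $x$. As $B$ is bounded, it also tends to zero if
  $U=\{x:\,\|x\|>R\}$ and $R\to\infty$. Given $\varepsilon>0$, the
  compactness of closed balls therefore provides a finite cover of $\R^q$ by
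  open sets $U$ with $u(U)-l(U)<\varepsilon$. For all $x\in U$,
  \[
    l_n(U)-u(U)\leq\Prob_n\{x\in B\}-\Prob\{x\in B\}\leq u_n(U)-l(U).
  \]
  For each of the finitely many $U$, both bounds converge almost surely to
  limits in $(-\varepsilon,\varepsilon)$. Let $\varepsilon\downarrow0$ along
  a sequence.
\end{proof}

\section{Depths generated by $m$-bands}
\label{sec:depths}

\subsubsection*{Band depth and time-share depth}

As in \cite[Th.~2]{cas:mol17}, let the time domain $T$ consist of $k$ points,
so that the functions $f:T\to\R^d$ form the space $\EE=(\R^d)^k$. For
$\tau=(t_1,\dots,t_m)\in T^m$, let $r(\tau)$ be the number of distinct
entries of $\tau$, and let $\pi_\tau f$ be the restriction of $f$ to these
entries. The map $\pi_\tau:\EE\to\R^{dr(\tau)}$ is linear and surjective.
Repeating a coordinate imposes no new constraint, so
$(f(t_1),\dots,f(t_m))$ is a convex combination of the vectors
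$(f_i(t_1),\dots,f_i(t_m))$, $i=1,\dots,j$, if and only if
\begin{equation}
  \label{eq:test}
  \pi_\tau f\in\conv(\pi_\tau f_1,\dots,\pi_\tau f_j).
\end{equation}
The \emph{$m$-band} $\band_m(f_1,\dots,f_j)$ consists of those $f$ that
satisfy \eqref{eq:test} for all $\tau\in T^m$.

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with distribution $P$ on $\EE$, and let
$\nu$ be a probability measure on $T^m$. The \emph{$m$-band depth} and the
\emph{time-share depth} are
\begin{align}
  \bd_m^{(j)}(f;P)&=\Prob\{f\in\band_m(\xi_1,\dots,\xi_j)\},\notag\\
  \td_m^{(j)}(f;P)&=\sum_{\tau\in T^m}\nu(\tau)\,
  \Prob\{\pi_\tau f\in\conv(\pi_\tau\xi_1,\dots,\pi_\tau\xi_j)\}.
  \label{eq:td}
\end{align}
In \cite{cas:mol17}, $\nu$ is the $m$-fold product of a probability measure
$\mu$ on $T$; a general $\nu$ also covers the space-reduced time share
mentioned there. Replacing $\Prob$ with $\Prob_n$ defines the empirical
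depths $\bd_m^{(j)}(f;\xi_1,\dots,\xi_n)$ and
$\td_m^{(j)}(f;\xi_1,\dots,\xi_n)$ for $n\geq j$.

\subsubsection*{Properties of the depths}

\begin{theorem}
  \label{thm:main}
  Let $j\geq dm+1$, and let $P$ be absolutely continuous, or merely smooth.
  \begin{enumerate}
  \item \emph{Maximality at the centre.} If $P$ is angularly symmetric about
    $c\in\EE$, then $\td_m^{(j)}(f;P)\leq\td_m^{(j)}(c;P)$ for all
    $f\in\EE$, and
    \begin{equation}
      \label{eq:value}
      \td_m^{(j)}(c;P)=1-2^{1-j}\sum_{\tau\in T^m}\nu(\tau)
      \sum_{i=0}^{dr(\tau)-1}\binom{j-1}{i}.
    \end{equation}
    If $\nu$ is carried by tuples with distinct entries, this equals
    \begin{equation}
      \label{eq:printed}
      1-2^{1-j}\sum_{i=0}^{dm-1}\binom{j-1}{i}.
    \end{equation}
  \item \emph{Consistency.} Almost surely, as $n\to\infty$,
    \begin{align*}
      \sup_{f\in\EE}\big|\bd_m^{(j)}(f;\xi_1,\dots,\xi_n)
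      -\bd_m^{(j)}(f;P)\big|&\to0,\\
      \sup_{f\in\EE}\big|\td_m^{(j)}(f;\xi_1,\dots,\xi_n)
      -\td_m^{(j)}(f;P)\big|&\to0.
    \end{align*}
  \end{enumerate}
\end{theorem}
\begin{proof}
  For each $\tau$, the vectors $\pi_\tau\xi_i$ are i.i.d.\ with a smooth
  distribution in dimension $q=dr(\tau)<j$.

  1. The vectors $\pi_\tau(\xi_i-c)$ are angularly symmetric about the
  origin. By Proposition~\ref{prop:max}, every term of \eqref{eq:td} is
  largest at $f=c$, and Proposition~\ref{prop:wendel} gives its value there.

  2. By (b), for each fixed $f$, almost surely
  \begin{equation}
    \label{eq:boundary}
    \pi_\tau f\notin\partial\conv(\pi_\tau\xi_1,\dots,\pi_\tau\xi_j)
    \quad\text{for all }\tau\in T^m.
  \end{equation}
  Thus Proposition~\ref{prop:cover} applies to each of the finitely many
  terms of \eqref{eq:td}, which settles the time-share depth.

  The $m$-band is symmetric in its generators and has a closed graph, being
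  defined by the closed conditions \eqref{eq:test}. It is bounded, as seen by
  taking $\tau=(t,\dots,t)$, $t\in T$. If \eqref{eq:boundary} holds, each of
  the finitely many conditions defining $\band_m(\xi_1,\dots,\xi_j)$ either
  holds throughout a neighbourhood of $f$ or fails throughout one. So $f$ is
  almost surely not on the boundary of the band, and
  Proposition~\ref{prop:cover} applies with $B=\band_m$ in $\EE$.
\end{proof}

Since the indicator in \eqref{eq:crossing} grows with the segment, the proof
also shows that the time-share depth is non-increasing along rays from $c$.

\begin{example}[Repeated time points]
  The maximal value is stated in \cite{cas:mol17} as \eqref{eq:printed}. For
  $m\geq2$ and finite $T$, a product measure charges the diagonal, and
  \eqref{eq:value} is then strictly larger. For instance, let $d=1$, $m=2$,
  $j=3$, and let $\mu$ be uniform. With probability $1/k$ the two time points
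  coincide, and three points on a line cover the centre with probability
  $3/4$. Otherwise, three points in the plane cover it with probability
  $1/4$. Hence
  \[
    \td_2^{(3)}(c;P)=\frac14+\frac1{2k},
  \]
  whereas \eqref{eq:printed} gives $1/4$. The correction is therefore
  necessary.
\end{example}

\begin{example}[Continuous time]
  Let $T$ be an interval, $\mu$ a non-atomic probability measure, and $\xi_1$
  a measurable process. Assume that its values at any $m$ distinct times have
  a smooth joint distribution, angularly symmetric about the corresponding
  values of $c$. The sum in \eqref{eq:td} becomes an integral, and almost all
  tuples have distinct entries. Propositions~\ref{prop:wendel}
  and~\ref{prop:max}, applied under the integral, show that $c$ is deepest
  and that its depth is exactly \eqref{eq:printed}.
\end{example}

\begin{remark}
  The remaining properties, listed in \cite[Th.~1]{cas:mol17}, can be read
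  off \eqref{eq:test} for any time domain. This condition is unchanged if an
  invertible affine map is applied to all values at each time point, which
  gives the affine invariance of both depths. A bijection of $T$ permutes the
  tuples $\tau$, which gives the phase invariance of the band depth. Finally,
  \eqref{eq:test} implies $\|f(t_1)\|\leq\max_i\|f_i(t_1)\|$, whence
  \begin{align*}
    \bd_m^{(j)}(f;P)&\leq j\,\Prob\{\sup\nolimits_T\|\xi_1\|
    \geq\sup\nolimits_T\|f\|\},\\
    \td_m^{(j)}(f;P)&\leq j\int_T\Prob\{\|\xi_1(t)\|
    \geq\inf\nolimits_T\|f\|\}\,\mu(dt).
  \end{align*}
  The first bound tends to zero as $\sup_T\|f\|\to\infty$ if the paths of
  $\xi_1$ are bounded, as they are for finite $T$. The second tends to zero
  as $\inf_T\|f\|\to\infty$ by dominated convergence.
\end{remark}

\end{document}
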